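\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Optimal improvement in estimating the entropy of normal populations with ordered means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mondal and Patra showed that, for two normal populations with ordered means and a common variance, the best affine equivariant estimator (BAEE) of the entropy can be dominated under a general strictly convex loss. We treat $k$ ordered populations with $n$ observations each and determine how large the improvement can be. We construct an estimator whose risk is strictly below that of the BAEE for every $k\ge2$ and all ordered means. For $k=2$ it also strictly dominates the Stein-type estimator of Mondal and Patra. As $k\to\infty$, it lowers the risk by the fraction $1/n$, uniformly over ordered means whose standardized range is $o(k^{5/8})$. No larger reduction would be possible if the means were known. The order $k^{5/8}$ is exact. For ranges of this order our estimator keeps a positive limiting gain, but no estimator attains $1/n$ uniformly. For ranges of larger order no estimator has a uniformly positive limiting gain.
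\end{abstract}

\section{Introduction}
Shannon's entropy $-\int f\ln f$ is the standard measure of the uncertainty in a density $f$. For normal populations with a common variance $\sigma^2$ it is an affine function of $\ln\sigma$. Estimating it is therefore a scale problem with the means as nuisance parameters. Each unknown mean costs one degree of freedom, and we ask how much of this cost is recovered when the order of the means is known.

Stein \cite{stein} proved that the best affine equivariant estimator (BAEE) of a normal variance is inadmissible. Brewster and Zidek \cite{bz} found smooth improvements, and Kubokawa \cite{kub} unified the two approaches. Kourouklis \cite{kou} recently applied this method to the entropy of scale mixtures. For two populations with ordered means, Tripathy, Kumar and Pal \cite{tkp} and Patra, Kayal and Kumar \cite{pkk} obtained improved estimators of powers of $\sigma$. Mondal and Patra \cite{mp} studied the entropy in the same model. They dominated the BAEE under a general convex loss and assessed the gain by simulation. For a growing number of means, Meyer and Woodroofe \cite{mw} proved asymptotic normality of the maximum likelihood estimator of $\sigma^2$ in shape-restricted regression, and Bandyopadhyay and Chaudhuri \cite{bc} studied that estimator under a tree order. We know of no earlier result that combines exact domination with asymptotic efficiency under ordered means, or that finds the range of the means up to which efficiency is possible.

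Let $X_{ij}\sim N(\mu_i,\sigma^2)$, $1\le i\le k$, $1\le j\le n$, be independent, with $k,n\ge2$. Put
\[
Y_i=\sqrt n\,\bar X_i,\qquad \theta_i=\sqrt n\,\mu_i/\sigma,\qquad S^2=\sum_{i,j}(X_{ij}-\bar X_i)^2,\qquad m=k(n-1).
\]
Then $Y/\sigma\sim N_k(\theta,I)$ and $V=S^2/\sigma^2\sim\chi^2_m$ are independent. The entropy of the system is $\frac k2(1+\ln2\pi)+k\tau$ with $\tau=\ln\sigma$, so we estimate $\tau$. The parameter space is $\Theta_k=\{\mu_1\le\dots\le\mu_k,\ \sigma>0\}$ and the risk is $R(\delta)=EL(\delta-\tau)$. As in \cite{mp}, the loss is subject throughout to a convexity and an integrability condition.
\begin{enumerate}
\item[(C1)] $L\ge0$ is differentiable and strictly convex, and $L(0)=0$.
\item[(C2)] $EL(\ln\sqrt V+d)<\infty$ for all real $d$.
\end{enumerate}
For statements about $k\to\infty$, and only for those, $n$ is fixed and we add
\begin{enumerate}
\item[(C3)] $L(t)/t^2\to\kappa\in(0,\infty)$ as $t\to0$, and $L(t)\le Ce^{C|t|}$ for some $C$.
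\end{enumerate}

For real $\nu\ge m$ let $\rho_\nu(d)=EL(\frac12\ln\chi^2_\nu+d)$. This is finite, because the density of $\chi_\nu^2$ is at most a constant times that of $2\chi^2_m$. Let $c_\nu$ be its unique minimizer. Since $L'$ is strictly increasing, $\rho_\nu'(d)$ is strictly increasing in $\nu$, and so $c_\nu$ is strictly decreasing. The BAEE is $\delta_0=\ln S+c_m$, with constant risk $R_0=\rho_m(c_m)$. For $T,\nu\ge0$ we write
\[
\delta[T,\nu]=\tfrac12\ln(S^2+T)+c_{m+\nu}
\]
for the estimator that pools $T$ with $S^2$ and credits it with $\nu$ degrees of freedom.

\begin{example}
For $L_1(t)=t^2$ we have $c_\nu=-\frac12[\ln2+\Gamma'(\nu/2)/\Gamma(\nu/2)]$. For the linex loss $L_2(t)=e^{a_1t}-a_1t-1$, with $a_1>-m$ and $a_1\neq0$, we have $c_\nu=-a_1^{-1}\ln[2^{a_1/2}\Gamma(\frac{\nu+a_1}2)/\Gamma(\frac\nu2)]$. Both losses satisfy (C1)--(C3).
\end{example}

For $k=2$ put $X=(Y_2-Y_1)/\sqrt2$. Theorem 2.1 of \cite{mp} states that $\delta_0$ is dominated on $\Theta_2$ by
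\begin{equation}\label{dS}
\delta_S=\begin{cases}\min\{\delta_0,\delta[X^2,1]\},&X>0,\\ \max\{\delta_0,\delta[X^2,1]\},&X<0.\end{cases}
\end{equation}
To measure the size of an improvement, let $\Theta_k(D)$ be the part of $\Theta_k$ on which $\theta_k-\theta_1\le D$, and set
\[
\mathcal R_k(\delta,D)=\sup_{\Theta_k(D)}\frac{R(\delta)}{R_0},\qquad \mathcal R_k(D)=\inf_\delta\mathcal R_k(\delta,D).
\]
The infimum is over all estimators, including those that use $D$ and those that do not dominate $\delta_0$. Our main result is the following.

\begin{theorem}\label{main}
The estimator $\delta^*$ in (\ref{star}), which depends only on the data and the loss, has the following properties.
\begin{enumerate}
\item[(i)] For all $k,n\ge2$, $R(\delta^*)<R_0$ at every point of $\Theta_k$. For $k=2$, $R(\delta^*)<R(\delta_S)$ at every point.
\end{enumerate}
Suppose further that (C3) holds, $n$ is fixed and $k\to\infty$.
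\begin{enumerate}
\item[(ii)] If $D_k/k^{5/8}\to0$, then $\mathcal R_k(\delta^*,D_k)$ and $\mathcal R_k(D_k)$ both tend to $1-1/n$. No smaller limit is possible even if all the means are known.
\item[(iii)] If $D_k/k^{5/8}$ stays away from $0$ and $\infty$, then
\[
1-1/n<\liminf\mathcal R_k(D_k)\le\limsup\mathcal R_k(\delta^*,D_k)<1.
\]
\item[(iv)] If $D_k/k^{5/8}\to\infty$, then $\mathcal R_k(\delta^*,D_k)$ and $\mathcal R_k(D_k)$ both tend to $1$.
\end{enumerate}
\end{theorem}

For instance, with two observations per population, $\delta^*$ asymptotically halves the risk of the BAEE on $\Theta_k(D_k)$ whenever any estimator can. It beats the BAEE on the rest of $\Theta_k$ as well.

Section \ref{s2} gives a two-sided truncation lemma, extends $\delta_S$ to $k$ populations, and improves on $\delta_S$ for $k=2$. Section \ref{s3} constructs the estimator used for large $k$. Section \ref{s4} proves the lower bounds and completes the proof of Theorem \ref{main}. Three technical proofs are in the appendix.

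\section{Improved estimation of $\tau$ for any number of populations}\label{s2}
The estimators of Sections \ref{s2} and \ref{s3} are scale equivariant, so we take $\sigma=1$ when computing their risks. Let $g_\nu(t)=t^{\nu/2}e^{-t/2}$.

\begin{defn}
Let $A,T\ge0$ be random variables and $p,\nu\ge0$ constants. We call $(A,p)$ an upper pair if $P(A<t)/g_p(t)$ is strictly increasing in $t>0$. We call $(T,\nu)$ a lower pair if $P(T>t)/g_\nu(t)$ is nonincreasing in $t>0$.
\end{defn}

The pair $(0,0)$ is of both kinds. If $T$ has density $t^{\nu/2-1}e^{-t/2}\psi(t)$ with $\nu>0$ and $\psi>0$, then
\begin{equation}\label{pairs}
\frac{P(T<t)}{g_\nu(t)}=\int_0^1u^{\frac\nu2-1}e^{\frac{t(1-u)}2}\psi(tu)\,du,\qquad
\frac{P(T>t)}{g_\nu(t)}=\int_1^\infty u^{\frac\nu2-1}e^{\frac{t(1-u)}2}\psi(tu)\,du.
\end{equation}
Hence $(T,\nu)$ is an upper pair if $\psi$ is nondecreasing, and a lower pair if $\psi$ is nonincreasing. In particular, a noncentral $\chi^2_p(\lambda)$ variable forms an upper pair with $p$.

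We consider estimators of the form
\begin{equation}\label{two}
\delta=\delta_-+\delta_+-\delta_0,\qquad \delta_-=\min\{\delta_0,\delta[A,p]\},\quad \delta_+=\max\{\delta_0,\delta[T,\nu]\}.
\end{equation}
Adding two corrections of opposite sign follows Kubokawa's double shrinkage \cite{kub2}. The integrals in the next proof are a version of his integral expression of the risk difference \cite{kub}.

\begin{lemma}\label{trunc}
Let $(A,T)$ be independent of $S$, let $(A,p)$ be an upper pair, and let $(T,\nu)$ be a lower pair. Then $R(\delta)\le R(\delta_-)\le R_0$, and the last inequality is strict if $p>0$.
\end{lemma}
\begin{proof}
For $d>c_{m+\nu}$ put $w_\nu(d)=e^{2(d-c_{m+\nu})}-1>0$. The substitution $u=(1+w_\nu(d))v$ shows that
\begin{equation}\label{zero}
E\big[L'(\ln S+d)\,g_\nu(w_\nu(d)V)\big]=\text{const}\cdot\rho'_{m+\nu}(c_{m+\nu})=0.
\end{equation}
Also $\delta[T,\nu]>\ln S+d$ if and only if $T>w_\nu(d)V$. Therefore
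\begin{align*}
R(\delta_+)-R_0&=\int_{c_m}^\infty E\big[L'(\ln S+d)\,P(T>w_\nu(d)V\mid V)\big]\,\mathrm dd,\\
R_0-R(\delta_-)&=\int_{c_{m+p}}^{c_m}E\big[L'(\ln S+d)\,P(A<w_p(d)V\mid V)\big]\,\mathrm dd.
\end{align*}
Fubini's theorem applies in the first line because the negative part of $L'$ contributes at most $R_0$, and in the second line by (C2).

As a function of $V$, $L'(\ln S+d)$ changes sign once, from negative to positive, at $V=e^{-2d}$. In each expectation write the conditional probability as $g_\nu$ (respectively $g_p$) times a monotone ratio. By (\ref{zero}) we may subtract from this ratio its value at $V=e^{-2d}$. Thus the first expectation is nonpositive and the second is positive. Finally, $\delta_-\le\delta_0\le\delta_+$ and convexity give $L(\delta)-L(\delta_-)\le L(\delta_+)-L(\delta_0)$.
\end{proof}

\subsection{An estimator based on isotonic regression}
Let $\hat Y$ be the projection of $Y$ on the cone of nondecreasing vectors, and let $N$ be the number of distinct values of $\hat Y$. Let $\delta_I$ be the estimator (\ref{two}) with
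\[
A=\sum_i(\hat Y_i-\bar Y)^2,\quad p=N-1,\qquad T=\sum_i(Y_i-\hat Y_i)^2,\quad\nu=k-N.
\]
For $k=2$ this is exactly $\delta_S$.

\begin{theorem}\label{iso}
For all $k,n\ge2$, $R(\delta_I)<R_0$ at every point of $\Theta_k$.
\end{theorem}
\begin{proof}
We condition on the level sets of $\hat Y$, as in the derivation of chi-bar-square distributions \cite{rwd}. Fix a partition of $\{1,\dots,k\}$ into $N$ intervals, and let $\Pi$ be the orthogonal projection on the vectors that are constant on each interval. The vectors $U=\Pi Y-\bar Y\mathbf 1$ and $U'=Y-\Pi Y$ are independent spherical normal vectors in spaces of dimensions $p$ and $\nu$.

The partition consists of the level sets of $\hat Y$ if and only if the successive values of $U$ on the intervals are strictly increasing and $U'\cdot y\le0$ for every nondecreasing $y$. These conditions confine $U$ and $U'$ to cones $K$ and $K'$, and under them $A=|U|^2$ and $T=|U'|^2$. In polar coordinates, the conditional densities of $A$ and $T$ have the form used in (\ref{pairs}), unless the dimension is zero. Here $\psi(t)$ is proportional to $\int e^{\sqrt t\,\omega\cdot\theta}d\omega$, taken over the unit vectors of $K$ or $K'$.

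On $K$ we have $\omega\cdot\theta\ge0$ by Chebyshev's sum inequality, and on $K'$ we have $\omega\cdot\theta\le0$. So Lemma \ref{trunc} applies conditionally. The inequality is strict because $P(N\ge2)>0$.
\end{proof}

\subsection{Improvement over $\delta_S$ for two populations}
Let $k=2$, $S_1=\sqrt{S^2+X^2}$ and $U=X/S_1$. Then $\delta_0=\ln S_1+e(U)$, where $e(u)=c_m+\frac12\ln(1-u^2)$. Define $u_0\in(0,1)$ by $e(u_0)=c_{m+1}$. For $0<u<u_0$, $\delta_S-\ln S_1$ equals $c_{m+1}$ at $U=u$ and $e(u)>c_{m+1}$ at $U=-u$. We lower these two values together.

For $0\le t\le\rho_{m+2}(c_{m+1})-\rho_{m+2}(c_{m+2})$, define $a_t,b_t\ge c_{m+2}$ by
\[
\rho_{m+2}(a_t)=\rho_{m+2}(c_{m+1})-t,\qquad \rho_{m+2}(b_t)=\rho_{m+2}(e(u))-t.
\]
Let $t(u)$ be the smallest minimizer of $\rho_{m+1}(a_t)+\rho_{m+1}(b_t)$. The derivative of this sum at $t=0$ is $-\rho'_{m+1}(e(u))/\rho'_{m+2}(e(u))<0$, so $t(u)>0$. Put
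\[
\delta_P=\begin{cases}\ln S_1+a_{t(u)},&U=u\in(0,u_0),\\ \ln S_1+b_{t(u)},&U=-u\in(-u_0,0),\\ \delta_S,&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{pair}
For $k=2$, $R(\delta_P)<R(\delta_S)$ at every parameter point.
\end{theorem}
\begin{proof}
Let $\xi=EX$. When $\xi=0$, $S_1^2\sim\chi^2_{m+1}$ is independent of the symmetric variable $U$. The likelihood ratio for general $\xi$ is $\exp(\xi S_1U-\xi^2/2)$. Fix $u\in(0,u_0)$ and $t=t(u)$, and for $r>0$ put
\[
\ell(r)=L(\ln r+a_0)-L(\ln r+a_t),\qquad \ell(-r)=L(\ln r+b_0)-L(\ln r+b_t).
\]
By conditioning on $|U|=u$, it suffices to prove $E[\ell(Z)e^{\xi uZ}]>0$, where $Z$ is a $\chi_{m+1}$ variable with an independent fair sign.

The choice of $t$ gives $E\ell(Z)>0$. Size-biasing turns $\chi_{m+1}$ into $\chi_{m+2}$, so $E[Z\ell(Z)]=\frac12E|Z|\,(t-t)=0$. Since $a_t<a_0$ and $b_t<b_0$, (C1) provides $z_1<0<z_2$ such that $\ell<0$ on $(z_1,z_2)\setminus\{0\}$ and $\ell>0$ outside $[z_1,z_2]$. Let $\alpha_0+\alpha_1z$ be the line that agrees with $e^{\xi uz}$ at $z_1$ and $z_2$. By convexity, $\alpha_0\ge1$ and $\ell(z)(e^{\xi uz}-\alpha_0-\alpha_1z)\ge0$. Hence $E[\ell(Z)e^{\xi uZ}]\ge\alpha_0E\ell(Z)>0$.
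\end{proof}

\section{An asymptotically optimal improved estimator}\label{s3}
If the two pooled estimators in (\ref{two}) are close to each other, then $\delta$ is close to both. So we seek an upper pair and a lower pair that nearly coincide and carry almost $k$ degrees of freedom. A sum of squares $A$ within short runs of populations gives an upper pair. To obtain a lower pair we subtract a second sum of squares $B$. It has few degrees of freedom, but the order restriction forces its noncentrality to be much larger than that of $A$. The next lemma shows that this is enough.

\begin{lemma}\label{diff}
Let $A\sim\chi^2_p(\lambda)$ and $B\sim\chi^2_q(\lambda')$ be independent. Suppose that $0<\beta<1$, $6\le q\le\beta p$ and $\lambda\le\beta^2\lambda'$. Put
\begin{equation}\label{Tnu}
\gamma=\frac{1-\beta}{1+\beta},\qquad T=\gamma\max(A-B,0),\qquad\nu=\gamma(p-q+4).
\end{equation}
Then $(T,\nu)$ is a lower pair.
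\end{lemma}
\noindent\textit{Proof.} See the appendix.\medskip

We must also keep away from places where the means rise steeply. These are located by a scale-free rule that uses only populations excluded from $A$ and $B$. Let $b=\lceil k^{3/4}\rceil$ and $w=\lceil k^{1/4}\rceil$.
\begin{itemize}
\item[] Step I: Compute
\[
\hat x=\frac{k^{-5/8}\,|Y_k-Y_1|}{b^{-1}\sum_{i=1}^b|Y_{2i}-Y_{2i-1}|},\qquad h=\max\big\{2,\lfloor\min(\ln k,\hat x^{-1/4})\rfloor\big\}.
\]
\item[] Step II: Cut $2b+1,\dots,k-1$ into $J=\lfloor(k-2b-1)/(2h^2+1)\rfloor$ consecutive segments of length $2h^2+1$, ignoring the remainder. The first $Y_i$ of segment $j$ is its marker $M_j$. The other indices of the segment form $2h$ consecutive cells of length $h$. Let $\bar Y_j^{L}$ and $\bar Y_j^{R}$ be the averages of the $Y_i$ over the first $h$ cells and the last $h$ cells.
\item[] Step III: For $j\in\mathcal J=\{w+1,\dots,J-w-1\}$ compute
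\[
Q_j=\frac1w\sum_{i=1}^w(M_{j+1+i}-M_{j-i}).
\]
Let $\mathcal I$ consist of the $q=\lfloor(1-1/h)|\mathcal J|\rfloor$ indices with the smallest $|Q_j|$.
\item[] Step IV: Let $A$ be the sum of squared deviations of the $Y_i$ from their cell averages, over all cells of the segments in $\mathcal I$. Put
\[
B=\frac{h^2}2\sum_{j\in\mathcal I}\big(\bar Y^L_{j+1}-\bar Y^R_{j-1}\big)^2,\qquad p=2h(h-1)q,\qquad\beta=(2h)^{-1/2}.
\]
Let $\delta_B$ be the estimator (\ref{two}), with $(T,\nu)$ given by (\ref{Tnu}).
\end{itemize}
Fix an absolute constant $k_0\ge8$ such that $|\mathcal J|\ge k/(3h^2)\ge12$ whenever $k\ge k_0$ and $2\le h\le\ln k$. For these $k$ we have $6\le q\le\beta p$. Uniformly in $h$,
\begin{equation}\label{df}
\frac pk=\frac{2(h-1)^2}{2h^2+1}+o(1)\ge\frac29+o(1),\qquad\frac qk\le\frac1{2h^2}.
\end{equation}

\begin{theorem}\label{block}
For $k\ge k_0$ and $n\ge2$, $R(\delta_B)<R_0$ at every point of $\Theta_k$.
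\end{theorem}
\begin{proof}
Condition first on $Y_1,\dots,Y_{2b},Y_k$, which fixes $h$, and then on the markers, which fixes $\mathcal I$. Call this information $\mathcal F$. Given $\mathcal F$, the variable $S$ and the $Y_i$ in the cells keep their original joint law. Each average $\bar Y_j^L$ or $\bar Y_j^R$ enters $B$ at most once, and these averages are independent of the deviations within cells. So $S$, $A\sim\chi^2_p(\lambda)$ and $B\sim\chi^2_q(\lambda')$ are conditionally independent, for some $\mathcal F$-measurable $\lambda,\lambda'$.

Let $r_j$ be the range of $\theta$ over segment $j$. A cell on which $\theta$ has range $r$ contributes at most $hr^2/4$ to $\lambda$. As $\theta$ is nondecreasing, the ranges of the cells of segment $j$ sum to at most $r_j$, and $\bar Y^L_{j+1}-\bar Y^R_{j-1}$ has mean at least $r_j$. Thus
\[
\lambda\le\frac h4\sum_{j\in\mathcal I}r_j^2,\qquad\lambda'\ge\frac{h^2}2\sum_{j\in\mathcal I}r_j^2,
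\]
which gives $\lambda\le\beta^2\lambda'$. By Lemmas \ref{trunc} and \ref{diff}, the conditional risk is less than $R_0$.
\end{proof}

\begin{example}
For the linex loss with $a_1=2$ we have $c_\nu=-\frac12\ln\nu$, and
\[
e^{2\delta_B}=\frac m{S^2}\,\min\Big\{\frac{S^2}m,\frac{S^2+A}{m+p}\Big\}\max\Big\{\frac{S^2}m,\frac{S^2+\gamma(A-B)}{m+\gamma(p-q+4)}\Big\}.
\]
\end{example}

The estimator of Theorem \ref{main} is
\begin{equation}\label{star}
\delta^*=\delta_P\ \ (k=2),\qquad\delta^*=\delta_I\ \ (2<k<k_0),\qquad\delta^*=\delta_B\ \ (k\ge k_0).
\end{equation}

\subsection{Risk for a large number of populations}
\begin{lemma}\label{bias}
Take a sequence of ordered mean vectors, and put $D=\theta_k-\theta_1$ and $x=D/k^{5/8}$. If $x$ is bounded, then $\lambda'=O_P(\sqrt k)$. If $x\to0$, then $\lambda'=o_P(\sqrt k)$ and $h\to\infty$ in probability.
\end{lemma}
\begin{proof}
First condition on the variables of Step I. Let $\Delta_j=E(M_{j+2}-M_{j-1})$ and $e_j=EQ_j$ for $j\in\mathcal J$. Monotonicity and telescoping give
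\[
\lambda'\le\frac{h^2}2\sum_{j\in\mathcal I}\Delta_j^2,\qquad0\le\Delta_j\le e_j,\qquad\sum_{j\in\mathcal J}\Delta_j\le3D,\qquad\sum_{j\in\mathcal J}e_j\le(w+2)D.
\]
Moreover $Q_j-e_j\sim N(0,2/w)$. Step III discards at least $|\mathcal J|/h$ indices, so each $j\in\mathcal I$ satisfies
\[
|Q_j|\le Q^*:=\frac h{|\mathcal J|}\sum_{i\in\mathcal J}|Q_i|,\qquad\text{and hence}\qquad\Delta_j\le Q^*+|Q_j-e_j|.
\]
It follows that $\lambda'\le\frac{h^2}2\sum_{j\in\mathcal J}\Delta_j(Q^*+|Q_j-e_j|)$. Taking expectations and using $|\mathcal J|\ge k/(3h^2)$,
\begin{equation}\label{lam}
E(\lambda'\mid h)\le\frac{3h^2D}2\Big\{\frac{h(w+2)D}{|\mathcal J|}+(h+1)\sqrt{\frac2w}\Big\}\le C\sqrt k\,(h^5x^2+h^3x).
\end{equation}

Now let $x$ be bounded. The means change the denominator of $\hat x$ by at most $D/b\to0$, so this denominator tends to $2/\sqrt\pi$ in probability. Hence
\[
\hat x=(\sqrt\pi/2+o_P(1))\,|x+O_P(k^{-5/8})|.
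\]
By construction, $h^3\hat x\le8\hat x+\hat x^{1/4}$ and $h^3k^{-5/8}\to0$. Therefore $h^3x=O_P(1)$. If $x\to0$, then $\hat x\to0$, $h\to\infty$ and $h^3x\to0$ in probability. Both claims now follow from (\ref{lam}) and the conditional Markov inequality.
\end{proof}

The conditional risk of $\delta_B$ given $\mathcal F$, divided by $R_0$, is a function $\varrho_k(h,\lambda,\lambda')$ with values in $[0,1]$. Its domain is given by $2\le h\le\ln k$ and $0\le\lambda\le\lambda'/(2h)$.

\begin{lemma}\label{limit}
Assume (C3). Then $kR_0\to\kappa/(2(n-1))$, and the following hold.
\begin{enumerate}
\item[(a)] $\varrho_k\to1-1/n$ along every deterministic sequence with $h\to\infty$ and $\lambda'=o(\sqrt k)$.
\item[(b)] For every finite $K$, $\limsup_k\sup\{\varrho_k(h,\lambda,\lambda'):\lambda'\le K\sqrt k\}<1$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof.} See the appendix.

\begin{theorem}\label{upper}
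Assume (C3). If $D_k=o(k^{5/8})$, then $R(\delta_B)/R_0\to1-1/n$ uniformly on $\Theta_k(D_k)$. If $D_k=O(k^{5/8})$, then $\limsup\mathcal R_k(\delta_B,D_k)<1$.
\end{theorem}
\begin{proof}
It suffices to consider an arbitrary sequence of points of $\Theta_k(D_k)$. We have $R(\delta_B)/R_0=E\varrho_k$. In the first case $\varrho_k\to1-1/n$ in probability, by Lemmas \ref{bias} and \ref{limit}(a), and bounded convergence applies. In the second case Lemma \ref{bias} gives $K$ with $P(\lambda'\le K\sqrt k)\ge\frac12$ for large $k$. Use Lemma \ref{limit}(b) on this event and $\varrho_k\le1$ on its complement.
\end{proof}

\section{Limits on the risk improvement}\label{s4}
Lower bounds for variance estimation are usually proved by letting randomness in the means imitate noise; see Wang, Brown, Cai and Levine \cite{wbcl}. The order restriction limits how much independent randomness the means can carry. We use instead a staircase with steps at hidden positions, and perturb only the mean in the middle of each step.

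Let $l$ be a positive integer, $a>0$, $0\le v\le a^2/4$ and $1\le s\le2$. Choose $j$ uniformly from $\{1,\dots,l\}$ and an independent fair sign. Define the nondecreasing vector $\vartheta\in[0,a]^l$ by
\begin{equation}\label{step}
\vartheta_i=0\ \ (i<j),\qquad\vartheta_j=a/2\pm\sqrt v,\qquad\vartheta_i=a\ \ (i>j).
\end{equation}
Let $f=f_{s,v}$ be the resulting mixture of the densities $N_l(\vartheta,sI)$. Raising $v$ by $l\epsilon$ has almost the same effect on $f$ as raising $s$ by $\epsilon$, in the following sense.

\begin{lemma}\label{score}
There is an absolute constant $C_0$ such that, if $\eta=a^2l\le1$, then
\[
\int\frac{(\partial_sf-l\,\partial_vf)^2}f\le C_0^2\,\eta\,\frac l2 .
\]
\end{lemma}
\noindent\textit{Proof.} See the appendix.

\begin{theorem}\label{lower}
Assume (C3). For any $D_k\ge0$ we have $\liminf\mathcal R_k(D_k)\ge1-1/n$, and the same bound holds when the means are known. If $D_k\ge xk^{5/8}$ for some $x>0$ and all large $k$, then for all $t,\eta\in(0,1]$,
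\begin{equation}\label{lb}
\liminf\mathcal R_k(D_k)\ge\frac{n-1}{n-1+\omega},\qquad\omega=(1-t+C_0t\sqrt\eta)^2+\frac{128\pi^2t^2}{\eta^{2/3}x^{8/3}}.
\end{equation}
\end{theorem}
\begin{proof}
We prove (\ref{lb}) first. Take $l=\lceil(\eta/x^2)^{1/3}k^{1/4}\rceil$, $a=\sqrt{\eta/l}$ and $\sigma^2=s\in[1,1+k^{-1/4}]$. Divide the populations into $\lfloor k/l\rfloor$ consecutive blocks of length $l$ and a remainder. On block $i=0,1,\dots$, let the mean of $Y$ be $ia\mathbf 1$ plus an independent copy of (\ref{step}). On the remainder let it equal $\lfloor k/l\rfloor a$. These means are nondecreasing and their range is at most $ka/l\le xk^{5/8}\le D_k\sigma$. So all the parameter points used lie in $\Theta_k(D_k)$.

Give $s$ and $v$ independent priors on $[1,1+k^{-1/4}]$ and $[0,a^2/4]$. On an interval of length $c$ we use a translate of the density $(2/c)\sin^2(\pi u/c)$, $0\le u\le c$, whose Fisher information is $4\pi^2/c^2$.

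Truncating an estimator to the interval $[0,\frac12\ln(1+k^{-1/4})]$, which contains $\tau$, does not increase its loss. After truncation, (C3) gives $L(\delta-\tau)\ge(\kappa-o(1))(\delta-\tau)^2$ uniformly. It is therefore enough to bound the Bayes mean squared error, and by sufficiency we may assume that $\delta$ is a function of $(Y,S)$.

We apply the van Trees inequality \cite{gl} in the direction $\partial=\partial_s-tl\,\partial_v$. Let $F$ be the density of $(Y,S)$ given $(s,v)$, and let $\varpi$ be the prior density. Integration by parts gives $E[(\delta-\tau)\,\partial\ln(F\varpi)]=E\,\partial\tau$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{vt}
E(\delta-\tau)^2\ge\frac{(E\,\partial\tau)^2}{E(\partial\ln F)^2+E(\partial\ln\varpi)^2}.
\end{equation}
Here $\partial\tau=1/(2s)\to1/2$, and
\[
E(\partial\ln\varpi)^2=4\pi^2\sqrt k+\frac{64\pi^2t^2l^2}{a^4}=\Big(\frac{64\pi^2t^2}{\eta^{2/3}x^{8/3}}+o(1)\Big)k .
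\]

Given $(s,v)$, the blocks, the remainder and $S$ are independent. The last two contribute at most $(l+m)/2$ to $E(\partial\ln F)^2$. Mixing does not increase information, so $\int(\partial_sf)^2/f\le l/2$. Write $\partial=(1-t)\partial_s+t(\partial_s-l\partial_v)$. By Minkowski's inequality and Lemma \ref{score}, each block contributes at most $\frac l2(1-t+C_0t\sqrt\eta)^2$. The denominator in (\ref{vt}) is thus at most $\frac k2(n-1+\omega+o(1))$. Since $kR_0\to\kappa/(2(n-1))$, this proves (\ref{lb}).

For the first assertion take all means equal to zero; known means reduce to this case by subtraction. Use the same prior for $s$, with $\partial=\partial_s$. The denominator in (\ref{vt}) is then at most $nk/2+o(k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) follows from Theorems \ref{iso}, \ref{pair} and \ref{block}. Part (ii) follows from the first assertions of Theorems \ref{upper} and \ref{lower}. The upper bound in (iii) is the second assertion of Theorem \ref{upper}. For the lower bound in (iii), fix $\eta$ with $C_0\sqrt\eta\le\frac12$. Then $\omega\le1-t+O(t^2)<1$ for small $t$. For (iv), take $t=1$ in (\ref{lb}), let $x\to\infty$ and then $\eta\to0$. This gives $\liminf\mathcal R_k(D_k)\ge1$, while $\mathcal R_k(D_k)\le\mathcal R_k(\delta^*,D_k)\le1$ by (i).
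\end{proof}

\section{Concluding remarks}
Knowing the order of $k$ normal means asymptotically restores all the degrees of freedom spent on them, uniformly over $\Theta_k(D_k)$, if and only if $D_k=o(k^{5/8})$. A single estimator achieves this without knowing $D_k$, and it dominates the BAEE for every $k$ under every loss satisfying (C1) and (C2).

The estimator $\delta_B$ is designed for large $k$, and its constants have not been optimized. For moderate $k$, $\delta_I$ is the simpler choice. We do not claim that any of our estimators is admissible, and we have not determined the limit of $\mathcal R_k(xk^{5/8})$ for fixed $x$.

\section*{Appendix}
\noindent\textbf{Proof of Lemma \ref{diff}.} Put $r=q-4\ge2$. For integers $i,j\ge0$ and independent chi-square variables, let
\[
G_{ij}(t)=P\big(\chi^2_{p+2i}(\lambda)-\chi^2_{r+2j}(\lambda')>t\big).
\]
Thus $G_{02}(t)=P(A-B>t)$. A noncentral chi-square density with at least two degrees of freedom is log-concave (\cite{karlin}; see also \cite{yu}). Log-concavity is preserved by convolution and passes from a density to its survival function. So each $G_{ij}$ is positive, continuously differentiable and log-concave, and $z_j=-2G_{0j}'/G_{0j}$ is nonnegative and nondecreasing.

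We have $G_{0,j+1}(t)=\frac12\int_0^\infty e^{-u/2}G_{0j}(t+u)\,du$. Differentiation shows that $z_{j+1}(t)$ is a weighted average of the values $z_j(t+u)$, $u>0$. Integration by parts gives $2G'_{0,j+1}=G_{0,j+1}-G_{0j}$. Hence
\begin{equation}\label{haz}\tag{A.1}
z_{j+1}\ge z_j,\qquad G_{0j}=(1+z_{j+1})\,G_{0,j+1}.
\end{equation}

Fix $t>0$ and put $z=z_2(t)$. We claim that
\begin{equation}\label{claim}\tag{A.2}
z\ge\gamma\big(1-(p-r)/t\big).
\end{equation}
We may assume $z<\gamma$. By (\ref{haz}), $G_{0j}(t)\ge(1+z)^{-j}G_{00}(t)$ for $j=1,2$. By log-concavity and $z_0(t)\le z$,
\[
G_{i0}(t)=EG_{00}(t-\chi^2_{2i})\le G_{00}(t)\,Ee^{z\chi^2_{2i}/2}=(1-z)^{-i}G_{00}(t).
\]
The noncentral chi-square densities satisfy $yf_{p,\lambda}(y)=pf_{p+2,\lambda}(y)+\lambda f_{p+4,\lambda}(y)$, as one sees from their Poisson mixture form. If $W$ has survival function $G_{00}$, this identity yields
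\[
tG_{00}(t)\le E[W;W>t]=pG_{10}(t)+\lambda G_{20}(t)-rG_{01}(t)-\lambda'G_{02}(t).
\]
Consequently
\[
t\le\frac p{1-z}-\frac r{1+z}+\frac\lambda{(1-z)^2}-\frac{\lambda'}{(1+z)^2}.
\]
The assumption $z<\gamma$ means that $(1-z)/(1+z)>\beta$, so the last two terms have a nonpositive sum. Also $r\le\beta p$ gives $p+r\le(p-r)/\gamma$. Therefore
\[
t\le\frac{p-r+z(p+r)}{1-z^2}\le(p-r)\frac{1+z/\gamma}{1-z^2/\gamma^2}=\frac{p-r}{1-z/\gamma},
\]
which is (\ref{claim}). This inequality says that $(\ln G_{02})'(t)\le\frac d{dt}\ln g_\nu(\gamma t)$. Since $P(T>\gamma t)=G_{02}(t)$ for $t>0$, the lemma follows.\qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{limit}.} By (C3), $L(t)\le Ct^2e^{C|t|}$ for a suitable $C$. We use the following consequence of H\"older's inequality. Suppose that, for each fixed $r$, the $r$th absolute moments of $\sqrt k(W_k-1)$ and $1/W_k$ are bounded for large $k$, where $W_k>0$. If $\zeta_k=\frac12\ln W_k+O(k^{-1/2})$ with a nonrandom remainder, then $kL(\zeta_k)$ is bounded in $L^2$ for large $k$. If also $\sqrt k\,\zeta_k$ converges in law to $\zeta$, then $kEL(\zeta_k)\to\kappa E\zeta^2$.

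Applied to $\chi^2_\nu/\nu$, this gives $\nu\rho_\nu(-\frac12\ln\nu+u/\sqrt\nu)\to\kappa(\frac12+u^2)$ for each $u$. These functions of $u$ are convex, so their minimizers and minima converge. Thus
\[
c_\nu=-\tfrac12\ln\nu+o(\nu^{-1/2}),\qquad mR_0\to\kappa/2.
\]

Now let $\lambda\le\lambda'=O(\sqrt k)$, and write $\delta_1=\delta[A,p]$ and $\delta_2=\delta[T,\nu]$. Up to $o(k^{-1/2})$, the estimators $\delta_0,\delta_1,\delta_2$ equal $\frac12\ln W_k$ with
\[
W_k=\frac Vm,\qquad\frac{V+A}{m+p},\qquad\frac{V+T}{m+\nu}.
\]
All three satisfy the moment conditions above, because each is at least $V/(m+k)$ and $|T-\nu|\le|A-p|+|B-q|+4$. Both $\delta_-$ and $\delta_B$ lie between the smallest and the largest of $\delta_0,\delta_1,\delta_2$. Hence $kL(\delta_-)$ and $kL(\delta_B)$ are uniformly integrable.

By (\ref{df}), any subsequence has a further subsequence along which $p/k\to\alpha\in[2/9,1]$ and $\lambda/\sqrt k$ converges. Along it, the central limit theorem shows that $\sqrt k(\delta_0,\delta_1)$ converges in law to $(\zeta_0,\zeta_1+c)$. Here $0\le c<\infty$, with $c=0$ if $\lambda=o(\sqrt k)$, and $(\zeta_0,\zeta_1)$ is centered normal with
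\[
E\zeta_0^2=\frac1{2(n-1)},\qquad E\zeta_1^2=E\zeta_0\zeta_1=\frac1{2(n-1+\alpha)}.
\]

(a) In this case $\alpha=1$, $c=0$, $\gamma\to1$, $\nu/k\to1$ and $B-q=o_P(\sqrt k)$. Hence $T-\nu=A-p+o_P(\sqrt k)$, and $\delta_2-\delta_1=o_P(k^{-1/2})$. Since
\[
|\delta_B-\delta_1|=|\max(\delta_0,\delta_2)-\max(\delta_0,\delta_1)|\le|\delta_2-\delta_1|,
\]
we obtain $\varrho_k\to E\zeta_1^2/E\zeta_0^2=1-1/n$.

(b) The variable $\zeta_0-\zeta_1$ is a nondegenerate normal variable independent of $\zeta_1$. By Lemma \ref{trunc}, along the subsequence,
\[
\limsup\varrho_k\le\frac{E[\min(\zeta_0,\zeta_1+c)^2]}{E\zeta_0^2}=\frac{E\zeta_1^2+E[\min(\zeta_0-\zeta_1,c)^2]}{E\zeta_1^2+E(\zeta_0-\zeta_1)^2}<1.
\]
So $\varrho_k$ cannot tend to $1$ along any subsequence with $\lambda'\le K\sqrt k$.\qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{score}.} Let $\varphi$ be the $N(0,s)$ density and $f_0(y)=\prod_i\varphi(y_i)$. Norms and means are taken under $f_0$, and $C$ denotes absolute constants. For any vector $\vartheta$ with $|\vartheta|^2\le\eta\le1$, the lognormal variable $\Lambda_\vartheta=\exp\{\vartheta\cdot y/s-|\vartheta|^2/(2s)\}$ satisfies
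\begin{equation}\label{logn}\tag{A.3}
\|\Lambda_\vartheta-1\|_8\le C\sqrt\eta,\qquad\|1/\Lambda_\vartheta\|_2\le C.
\end{equation}
The ratio $f/f_0$ is the average of $\Lambda_\vartheta$ over the vectors (\ref{step}). So $\|f_0/f\|_2\le C$ by Jensen's inequality.

Put $H(u)=(u^2-s)/(2s^2)$ and $\Sigma=\sum_iH(y_i)$. Then $\varphi''=2H\varphi$ and $\|\Sigma\|_8\le C\sqrt l$. The function $\partial_sf/f_0$ is the average of
\[
\Lambda_\vartheta\big\{\Sigma+(|\vartheta|^2-2\vartheta\cdot y)/(2s^2)\big\}.
\]
By (\ref{logn}) and H\"older's inequality,
\begin{equation}\label{ds}\tag{A.4}
\|\partial_sf/f_0-\Sigma\|_4\le C\sqrt{\eta l}.
\end{equation}

Given $j$, only the $j$th coordinate depends on $v$. Its density is $\psi_v(u)=\frac12\sum_\pm\varphi(u-a/2\pm\sqrt v)$, and
\[
\tilde H(u):=\frac{\partial_v\psi_v(u)}{\varphi(u)}=\frac1{4\varphi(u)}\int_{-1}^1\varphi''(u-a/2+z\sqrt v)\,dz.
\]
Thus $\tilde H$ is an average of the functions $H(u-c)\varphi(u-c)/\varphi(u)$ with $0\le c\le a$. It has mean zero, and $\|\tilde H-H\|_4\le Ca\le C\sqrt\eta$. With $P_j=\prod_{i>j}\varphi(y_i-a)/\varphi(y_i)$ we get
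\[
l\,\partial_vf/f_0-\Sigma=\sum_{j=1}^ld_j,\qquad d_j=P_j\tilde H(y_j)-H(y_j).
\]
The term $d_j$ depends only on $y_j,\dots,y_l$ and has mean zero given $y_{j+1},\dots,y_l$. So $d_l,\dots,d_1$ are martingale differences. The bound (\ref{logn}) applies to $P_j$, and hence $\|d_j\|_4\le C\sqrt\eta$. Burkholder's inequality \cite{burk}, in the form $\|\sum d_j\|_4^2\le C\sum\|d_j\|_4^2$, gives $\|l\,\partial_vf/f_0-\Sigma\|_4\le C\sqrt{\eta l}$. Together with (\ref{ds}), this yields
\[
\int\frac{(\partial_sf-l\,\partial_vf)^2}f\le\Big\|\frac{\partial_sf-l\,\partial_vf}{f_0}\Big\|_4^2\,\Big\|\frac{f_0}f\Big\|_2\le C\eta l,
\]
as required.\qed

\end{document}
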